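# The Price of Weight Tying: The Complexity of Training Linear Networks with Shared Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully connected linear networks are the standard example of a non-convex model that is easy to train: under the squared loss, a singular value decomposition finds a global optimum. Language models and autoencoders, however, often tie their first and last layers. The tied problem is also known as rank-constrained semidefinite Procrustes regression (two layers) and as DEDICOM or optimal mode decomposition (more layers). To our knowledge its complexity has remained open. We prove that tying makes training NP-hard at every depth. For two layers we determine the approximation threshold up to a constant in the exponent. If the input covariance has condition number $\kappa$, a spectral algorithm achieves the ratio $\rho=(1+\kappa)/(2\sqrt\kappa)$, while the ratio $\rho^c$ is NP-hard for an absolute constant $c>0$ and every $\kappa>1$. With three or more layers, a constant factor is hard even for whitened inputs. Exact training remains hard for next-token prediction on a first-order Markov chain. As a by-product, weighted low-rank approximation is hard within every constant factor already for weight matrices of rank two.

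## 1 Introduction

Weight tying uses a single matrix both to embed the input and to read out the output. It is common in language models (Press and Wolf, 2017) and in denoising autoencoders (Vincent et al., 2008), where it saves parameters.

Linear networks are the natural place to ask what this choice does to optimization, because the untied case is fully understood. Training is then reduced-rank regression, which has a closed-form solution (Izenman, 1975), and for generic data every local minimum is global (Baldi and Hornik, 1989; Kawaguchi, 2016). Tying is harmless when the target equals the input, since principal component analysis then gives a tied optimum. In next-token prediction and denoising the target differs from the input, and the available methods are local iterations with no guarantee of global optimality (Kiers et al., 1990; Wynn et al., 2013). This leads to our question: *can a linear network with tied embeddings be trained in polynomial time?*

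The answer is no, unless P = NP. Our starting point is that tying averages the errors at entries $(i,j)$ and $(j,i)$. This produces a weighted approximation problem whose weights no rescaling can remove.

Our contributions are as follows:

- We reformulate tied training as weighted approximation and derive spectral algorithms with worst-case guarantees (Sec. 3).
- We show that any departure from whitened inputs can create exponentially many bad local minima (Thm. 2).
- We prove hardness of approximation at every depth, matching the two-layer algorithm up to the exponent (Thms. 3 and 4).

The table summarizes the approximation ratios.

| Network | Achieved efficiently | NP-hard |
|---|---|---|
| Untied, any depth (known) | $1$ | none |
| Tied, two layers, $\kappa=1$ | $1$ | none |
| Tied, two layers, $\kappa>1$ | $\rho(\kappa)$ | $\rho(\kappa)^c$ |
| Tied, three or more layers, $\kappa=1$ | $2$ | $1+c$ |

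**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_{\rm op}$ for the operator norm, and $[A,B]=AB-BA$. Projectors are orthogonal, and a reflection is a symmetric matrix whose square is $I$. For a block matrix, $\mathrm{off}(A)$ is $A$ with its diagonal blocks set to zero. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Finally,
$$\rho(\kappa)\triangleq\frac{1+\kappa}{2\sqrt\kappa}=\cosh\big(\tfrac12\log\kappa\big).$$

## 2 Background

### 2.1 Tied linear networks

A tied network of width $k$ on $\mathbb R^d$ has an embedding $W\in\mathbb R^{k\times d}$ and computes $x\mapsto Ax$, where
$$A=W^\top W\quad\text{(two layers)},\qquad A=W^\top MW\quad\text{(three or more layers)}.$$
Here $M\in\mathbb R^{k\times k}$ is the product of the unconstrained middle layers.

Two layers realize exactly the positive semidefinite (PSD) matrices of rank at most $k$. Deeper networks realize exactly the matrices with $\dim(\ker A\cap\ker A^\top)\ge d-k$.

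### 2.2 Known results that we use

**Fact 1** (Berman and Karpinski, 1999). There is $\beta>0$ such that, given an $n$-vertex graph of maximum degree three and an integer $u$, it is NP-hard to distinguish whether some cut leaves at most $u$ edges uncut or every cut leaves at least $u+\beta n$.

**Fact 2** (Feige, 1998). Consider CNF formulas with three distinct variables per clause and five occurrences per variable. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses.

**Fact 3** (Ershov and Jaikin-Zapirain, 2010). The group $\mathrm{EL}_3(\mathbb Z[t])$ has property (T). It is generated by the twelve elementary matrices $g_1,\dots,g_{12}$ with one off-diagonal entry equal to $1$ or $t$. Thus, in any orthogonal representation, every vector $x$ is within $O(\max_j\|g_jx-x\|)$ of an invariant vector.

**Fact 4** (Grigoriev and Pasechnik, 2005). Let $Q:\mathbb R^n\to\mathbb R^r$ have rational components of degree at most two, and let $p$ be a rational polynomial. For fixed $r$ and $\deg p$, real solvability of $p(Q(x))=0$ is decidable in polynomial time.

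## 3 Framework: Tying as weighted approximation

**Data.** Inputs and targets are the columns of rational matrices $X$ and $Y$ with $d$ rows. We assume $\Sigma\triangleq XX^\top\succ0$, denote its condition number by $\kappa(\Sigma)$, and put $C\triangleq YX^\top$.

**Loss.** The loss is $L(A)\triangleq\|Y-AX\|^2$, and $\mathrm{OPT}$ is its minimum over tied networks of the given width and depth.

**Objective.** We ask how well $\mathrm{OPT}$ can be approximated when $k$ is part of the input. Training is *NP-hard within a factor $g$* if, given $\tau>0$, it is NP-hard to distinguish $\mathrm{OPT}\le\tau$ from $\mathrm{OPT}>g\tau$.

Let $T$ be the symmetric solution of $\Sigma T+T\Sigma=C+C^\top$, which is the best symmetric fit (Higham, 1988). Write $\hat A\triangleq\Sigma^{1/4}A\Sigma^{1/4}$. This change of variables preserves rank and positive semidefiniteness.

**Lemma 1 (Loss as weighted distance).** *In an orthonormal basis where $\Sigma=\mathrm{diag}(\sigma_i)$, every symmetric $A$ satisfies*
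$$L(A)=L(T)+\sum_{i,j}w_{ij}(\hat A-\hat T)_{ij}^2,\qquad w_{ij}\triangleq\frac{\sigma_i+\sigma_j}{2\sqrt{\sigma_i\sigma_j}}\in[1,\rho(\kappa(\Sigma))].\tag{1}$$
*Conversely, given a rational symmetric $\hat T$ and positive rationals $s_i$, one can construct rational data with this $\hat T$, with $\Sigma=\mathrm{diag}(s_i^4)$, and with $L(T)=0$.*

### 3.1 What can be computed efficiently

**Theorem 1 (Algorithms).**

1. *For two layers, let $\hat A$ keep the $k$ largest positive eigenvalues of $\hat T$, or all of them if there are fewer. Then $L(A)\le\rho(\kappa(\Sigma))\,\mathrm{OPT}$.*
2. *For three or more layers and $\Sigma=I$, let $P$ project onto $k$ leading eigenvectors of $CC^\top+C^\top C$. Then $L(PCP)\le2\,\mathrm{OPT}$.*
3. *For every fixed $k$ and any depth, whether $\mathrm{OPT}\le\tau$ is decidable in polynomial time.*

*Proof sketch.* Part 1 replaces the weights in (1) by one. Part 2 is the usual truncation argument for the multilinear SVD (De Lathauwer et al., 2000). Part 3 holds because the loss depends on $W$ through $O(k^2)$ quadratic forms. See §B.1.

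## 4 Tied networks: Local minima and hardness

### 4.1 Bad local minima

**Theorem 2 (Bad local minima).** *Fix $\kappa>1$, and view the two-layer loss as a function of $W$.*

1. *For all $1\le k<d$, there are data with $\kappa(\Sigma)\le\kappa$ whose local minima take at least $\binom dk$ different values.*
2. *For every $k$ and $g<\rho(\kappa)^2$, there are data with $\kappa(\Sigma)\le\kappa$ and a local minimum of value greater than $g\,\mathrm{OPT}$.*

*Proof sketch.* Take diagonal data and fit any $k$ coordinates exactly. Rotating toward a better coordinate creates an off-diagonal error. Its weight $w_{ij}>1$ can outweigh the gain. See §B.2.

**Remark 1.** By part 2, a local minimum can be worse than the guarantee of Thm. 1.

### 4.2 Two layers: the approximation threshold

**Theorem 3 (Two layers).** *There is an absolute constant $c>0$ such that, for every fixed $\kappa>1$, training a two-layer tied network on data with $\kappa(\Sigma)\le\kappa$ is NP-hard within the factor $\rho(\kappa)^c$. With no bound on $\kappa(\Sigma)$, it is NP-hard within $2^{d^a}$ for every fixed $a$.*

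**Remark 2.** Unless P = NP, the best efficient ratio is therefore $1+\Theta((\kappa-1)^2)$ as $\kappa\to1$, and $\kappa^{\Theta(1)}$ as $\kappa\to\infty$.

*Proof sketch.* Give $\Sigma$ a few geometrically spaced eigenvalues. By (1), errors between different eigenspaces cost more than errors within one. Training then resembles completing a matrix whose diagonal blocks are missing.

To obtain a gap that depends only on $\kappa$, we use a constant number of blocks. Each unknown is then a large matrix, which need not encode any Boolean assignment. We overcome this with thirteen matrices, built from property (T), whose nearly invariant subspaces are all close to coordinate subspaces. For small $\kappa$, the loss forces $\hat A$ close to a projector and we encode Max-Cut. For large $\kappa$, we encode 3SAT so that a satisfying assignment pays almost nothing on the expensive blocks. See §B.3.

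### 4.3 Do middle layers help?

A middle layer removes the symmetry and positivity of $A$. Training nevertheless stays hard, and whitening no longer helps.

**Theorem 4 (Three or more layers).** *There is an absolute constant $c>0$ such that training a tied network with three or more layers is NP-hard within the factor $1+c$, even when $X=I$.*

*Proof sketch.* The loss is a function of the projector onto the row space of $W$. The symmetric part of the target supplies the quadratic term of the Max-Cut construction, and the skew part supplies its linear term. See §B.4.

### 4.4 Two consequences

**Corollary 1 (Next-token prediction).** *Let $x,x'$ be consecutive states of a stationary Markov chain with a given rational kernel, and let $e_x$ be the one-hot encoding of $x$. Minimizing $\mathbb E\|e_{x'}-Ae_x-b\|^2$ over biases $b$ and tied networks $A$ of a given width is NP-hard. For two layers this holds for reversible chains whose stationary probabilities differ by at most any fixed factor $\kappa>1$. For more layers it holds with a uniform stationary distribution.*

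**Corollary 2 (Weights of rank two).** *Minimizing $\sum_{ij}w_{ij}(A_{ij}-T_{ij})^2$ over all real matrices of rank at most $k$ is NP-hard within $2^{d^a}$ for every fixed $a$. This holds even if $(w_{ij})$ has positive entries, rank two, and only 21 distinct columns.*

Weights of rank one reduce to an SVD, so rank two is the first hard case. Both corollaries are proved in §B.5.

## 5 Related work

Baldi and Hornik (1989), Kawaguchi (2016) and Kunin et al. (2019) describe the landscapes of linear networks and autoencoders. Parameter sharing is known to create bad local minima in other models. Kohn et al. (2022) show this for linear convolutional networks. Makkuva et al. (2025) show it for a tied one-layer transformer by a second-order test at an explicit critical point, the kind of argument used for Thm. 2. Hardness for linear activations was known when the architecture is chosen adversarially (Abrahamsen et al., 2021), and Brand et al. (2023) identify tractable architectures. Our networks are fully connected.

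Without the rank constraint, the two-layer problem is the convex semidefinite Procrustes problem (Gillis and Sharma, 2018). The deeper problem is optimal mode decomposition (Wynn et al., 2013), and for $X=I$ it is two-way DEDICOM (Harshman, 1978; Kiers et al., 1990). We know of no earlier hardness result for these rank-constrained problems.

The closest hardness results concern matrix completion (Peeters, 1996; Hardt et al., 2014), weighted approximation (Gillis and Glineur, 2011), completion of a missing diagonal (Tunçel et al., 2022), and quadratic optimization over projectors (Lai et al., 2024). These reductions use masks or weights of unbounded rank, or general quadratic objectives. Tying supplies only the special rank-two weights in (1). Razenshteyn et al. (2016) give approximation schemes for low-rank weights that take time exponential in $k$. Cor. 2 rules out a polynomial dependence on $k$ unless P = NP.

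Two ingredients of our proofs have precedents. Our rigidity lemma adapts constructions of quantum expanders from groups (Harrow, 2008; Pisier, 2014). Encoding algebraic and combinatorial problems by subspace conditions appears in Reineke (2013) and Bei et al. (2020).

## 6 Conclusion and open questions

Tying the first and last layers turns the training of a linear network from an SVD into an NP-hard problem. For two layers, the conditioning of the inputs determines the approximation threshold up to a constant in the exponent.

That constant remains open: for large $\kappa$, our bounds are $\Omega(\kappa^{1/80})$ and $O(\kappa^{1/2})$. We also do not know the dependence on $\kappa$ for deeper networks, or whether $\rho(\kappa)^2$ bounds the ratio at every two-layer local minimum. Our results are worst-case and concern the squared loss.

---

# Appendix

**Organization.** App. A states three lemmas. App. B derives the theorems and corollaries from them. App. C proves Lemmas 1–4.

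## A Three lemmas

We use two elementary facts throughout. First, projectors $P,P'$ satisfy
$$|\mathrm{rank}\,P-\mathrm{rank}\,P'|\le\|P-P'\|^2,\qquad\text{and for equal ranks}\qquad\|P-P'\|^2=2\|(I-P)P'\|^2.\tag{2}$$
Second, rounding the eigenvalues of a symmetric matrix to $\{0,1\}$ gives a nearest projector, and rounding them to $\{\pm1\}$ gives a nearest reflection. In all reductions, the size parameter $N$ may be assumed larger than any given constant.

For $\mathcal I\subseteq[n]$, let $P_{\mathcal I}\triangleq\mathrm{diag}(1_{\mathcal I})\otimes I_q$.

**Lemma 2 (Rigidity).** *Given $n$, one can construct in time $\mathrm{poly}(n)$ an integer $q$ and signed permutation matrices $U_1,\dots,U_{13}$ on $\mathbb R^n\otimes\mathbb R^q$ that commute with every $P_{\mathcal I}$, such that every projector $P$ satisfies*
$$\min_{\mathcal I}\|P-P_{\mathcal I}\|=O\big(\max_j\|[P,U_j]\|\big).$$

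**Lemma 3 (Projector completion).** *There is $\gamma\in(0,1]$ for which the following promise problem is NP-hard. The input is a rational $v\in[0,N]$ and a rational symmetric matrix $Z$ with $16\times16$ blocks of size $N$, zero diagonal blocks, and $\|Z\|_{\rm op}\le1/2$.*

- *Yes: some projector $P$ of rank $8N$ has $\sum_{a\ne b}\omega_{ab}\|(P-Z)_{ab}\|^2\le v$ for all symmetric weights with $\omega_{12}=1$ and $0\le\omega_{ab}\le450$.*
- *No: every projector $P$ has $\|\mathrm{off}(P-Z)\|^2\ge v+\gamma N$.*

**Lemma 4 (Low-rank sections).** *The following promise problem is NP-hard. The input consists of integer matrices $\Pi\in\mathbb Z^{N\times h}$, $F^\circ\in\mathbb Z^{h\times N}$ and $J_1,\dots,J_{19}\in\mathbb Z^{2h\times h}$, all of operator norm $O(1)$, with $h\le7N$ and $\Pi F^\circ=I$. Call $F$ a section if $\Pi F=I$. For sections $F_1,\dots,F_{19}$, put $E\triangleq[J_1F_1\ \cdots\ J_{19}F_{19}]$.*

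- *Yes: some sections of operator norm one give $\mathrm{rank}\,E\le2N$.*
- *No: for all sections and all $E'$ of rank at most $2N$, we have $\|E-E'\|\,\|F_1\|=\Omega(N)$.*

## B Proofs of Secs. 3 and 4

### B.1 Proof of Thm. 1

**Part 1.** The chosen $\hat A$ minimizes $\|\hat A-\hat T\|$ over PSD matrices of rank at most $k$. If $A_\star$ is optimal, (1) gives
$$L(A)\le L(T)+\rho\|\hat A-\hat T\|^2\le L(T)+\rho\|\hat A_\star-\hat T\|^2\le\rho L(A_\star).$$

**Part 2.** Here $L(A)=L(C)+\|A-C\|^2$. Every realizable $A$ equals $PAP$ for some rank-$k$ projector $P$, and the best choice for a given $P$ is $PCP$. With $Q=I-P$,
$$\|C-PCP\|^2=\|QC\|^2+\|CQ\|^2-\|QCQ\|^2.$$
This lies between one half of $\langle Q,CC^\top+C^\top C\rangle$ and the whole of it. The algorithm minimizes that quantity.

**Part 3.** With $M=I$ in the two-layer case,
$$L=\|Y\|^2-2\langle M,WCW^\top\rangle+\mathrm{tr}\big(M(W\Sigma W^\top)M^\top(WW^\top)\big).$$
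Thus $L+z^2=\tau$ is an equation of degree at most four in at most $4k^2+1$ quadratic functions of $(W,M,z)$. Apply Fact 4. ∎

### B.2 Proof of Thm. 2

Use Lemma 1 with $\hat T=\mathrm{diag}(y_i)$, $y_i>0$, and $L(T)=0$. Fix a $k$-set $\mathcal I$ and let $\Lambda=\mathrm{diag}(y_i)_{i\in\mathcal I}$. The matrix $\hat A=\Lambda\oplus0$ has loss $\sum_{j\notin\mathcal I}y_j^2$. Every nearby symmetric matrix of rank at most $k$ has the form
$$\begin{pmatrix}\Lambda+\Delta&B\\B^\top&B^\top(\Lambda+\Delta)^{-1}B\end{pmatrix}$$
with $\Delta$ and $B$ small. Its excess loss is
$$\sum_{i,i'\in\mathcal I}w_{ii'}\Delta_{ii'}^2+2\sum_{i\in\mathcal I,\,j\notin\mathcal I}\Big(w_{ij}-\frac{y_j}{y_i}\Big)B_{ij}^2+o(\|B\|^2).$$
Suppose that $w_{ij}y_i>y_j$ for all $i\in\mathcal I$ and $j\notin\mathcal I$. Then the excess is nonnegative nearby. By continuity of $W\mapsto W^\top W$, every $W$ representing this $A$ is a local minimum.

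For part 1, take distinct $\sigma_i\in[1,\kappa]$, so that $w_{ij}>1$ for $i\ne j$. Take the $y_i$ close enough to one, with distinct subset sums of squares. Then every $k$-set qualifies.

For part 2, let $d=2k$. Take $\sigma_i=y_i=1$ on $\mathcal I$, and $\sigma_j=\kappa'\le\kappa$, $y_j=y<\rho(\kappa')$ elsewhere. The local minimum has loss $ky^2$, while fitting the complement of $\mathcal I$ gives loss $k$. We can choose $\kappa'$ and $y$ so that $y^2>g$. ∎

### B.3 Proof of Thm. 3

Partition the coordinates into $m$ blocks, and apply Lemma 1 with $s_i=s^a$ on block $a$, for a rational $s>1$. Dropping the hats, we obtain the loss
$$L(A)=\sum_{a,b=1}^m w_{ab}\|(A-T)_{ab}\|^2,\qquad w_{ab}=\cosh\big(2(a-b)\log s\big),\qquad\kappa(\Sigma)=s^{4(m-1)}.\tag{3}$$
The rational symmetric target $T$ is ours to choose.

#### Step 1: hardness within $1+\Omega(\min\{1,\log^2\kappa\})$

Take an instance of Lemma 3, with $m=16$ and $k=8N$. Let $t_0=\min\{(\log\kappa)/30,\gamma/15\}$, and choose $s$ so that $t=2\log s\in[t_0/2,t_0]$. Then $\kappa(\Sigma)=e^{30t}\le\kappa$.

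Put $\varepsilon=w_{12}-1$ and $\omega_{ab}=(w_{ab}-1)/\varepsilon$. Since $x^2/2\le\cosh x-1\le x^2$ on $[0,1]$, we have
$$t^2/2\le\varepsilon\le\gamma^2/4,\qquad1=\omega_{12}\le\omega_{ab}\le450\quad(a\ne b).$$
Set $T_{aa}=I$ and $T_{ab}=(1-1/w_{ab})Z_{ab}$ for $a\ne b$. Completing the square gives
$$L(A)=\|A-I\|^2+\varepsilon\sum_{a\ne b}\omega_{ab}\|(A-Z)_{ab}\|^2-c_0,$$
where $c_0=\sum_{a\ne b}(1-1/w_{ab})\|Z_{ab}\|^2\in[0,4N]$. Let $\tau=8N+\varepsilon v-c_0\in[4N,9N]$.

In the Yes case, $A=P$ has loss at most $\tau$.

In the No case, take a feasible $A$ and a rank-$8N$ projector $P$ whose range contains that of $A$. Then $\|A-I\|^2=8N+\|A-P\|^2$. The triangle inequality and $x^2+\varepsilon y^2\ge\frac{\varepsilon}{1+\varepsilon}(x+y)^2$ give
$$L(A)\ge8N-c_0+\frac{\varepsilon}{1+\varepsilon}(v+\gamma N)\ge\tau+\varepsilon(\gamma-2\varepsilon)N\ge\tau+\frac{\varepsilon\gamma N}2.$$
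The relative gap is $\Omega(\varepsilon)$, as claimed.

#### Step 2: hardness within $\Omega(\kappa^{1/80})$ for large $\kappa$

**Construction.** Take an instance of Lemma 4. Let $G=I-F^\circ\Pi$. The sections are exactly the matrices $F^\circ+G\Theta$ with $\Theta\in\mathbb R^{h\times N}$. Let $E^\circ$ be the matrix $E$ obtained when all sections equal $F^\circ$.

Define 21 linear maps into $\mathbb R^{2h}\oplus\mathbb R^{19N}$. For $a\le19$, let
$$V_a(y,z)=(J_aGy,\ e_a\otimes z),\qquad(y,z)\in\mathbb R^h\oplus\mathbb R^N.$$
Let $V_{20}$ and $V_{21}$ be the inclusions of the two summands. Then $V=[V_1\ \cdots\ V_{21}]$ is onto and has operator norm $O(1)$. Its domain has dimension $d=O(N)$ and is divided into $m=21$ blocks.

Let $Z$ be the $d\times d$ matrix with $Z_{20,21}=E^\circ$, $Z_{21,20}=E^{\circ\top}$, and all other blocks zero. The construction has the following property.

> (∗) Let $\Delta=\mathrm{diag}(\Delta_1,\dots,\Delta_{21})$, and for $a\le19$ let $\Theta_a$ be the upper right $h\times N$ corner of $\Delta_a$. Then the upper right $2h\times19N$ corner of $V(Z+\Delta)V^\top$ is the matrix $E$ for the sections $F_a=F^\circ+G\Theta_a$.

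Let $w$ and $\bar w$ be the smallest and largest weights $w_{ab}$ with $a\ne b$. Let $K$ be the projector onto $\ker V$, which is rational. Set
$$\lambda=\bar wN,\qquad T=\lambda K+Z,\qquad k=\dim\ker V+2N.$$
Below, the subscripts $0$ and $1$ refer to the splitting $\ker V\oplus(\ker V)^\perp$. For any $B$, the matrix $VBV^\top=V(0\oplus B_{11})V^\top$ is congruent to $B_{11}$.

**Yes case.** Take the promised sections. Put $\Theta_a=F_a-F^\circ$, so that $G\Theta_a=\Theta_a$, and set
$$\Delta_a=\begin{pmatrix}0&\Theta_a\\\Theta_a^\top&0\end{pmatrix}\quad(a\le19),\qquad\Delta_{20}=(EE^\top)^{1/2},\qquad\Delta_{21}=(E^\top E)^{1/2}.$$
Then $B=Z+\Delta$ has operator norm $O(1)$, and
$$VBV^\top=\begin{pmatrix}(EE^\top)^{1/2}&E\\E^\top&(E^\top E)^{1/2}\end{pmatrix}.$$
The SVD of $E$ shows that this matrix is PSD of rank at most $2N$. Hence so is $B_{11}$. By the Schur complement formula,
$$A=\lambda K+B+\big(0\oplus B_{10}(\lambda I+B_{00})^{-1}B_{01}\big)$$
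is PSD of rank at most $k$. The error $A-T$ is $\Delta$ plus a matrix of operator norm $O(1/\lambda)$. Diagonal blocks have weight one, so
$$L(A)\le2\|\Delta\|^2+O(\bar wN/\lambda^2)=O(N).$$

**No case.** Let $A$ be any real matrix of rank at most $k$, symmetric or not. Suppose that the expression (3) is at most $gN$, where $1\le g\le w$. Write $A-T=\Delta+\Xi$ with $\Xi=\mathrm{off}(A-T)$. Then
$$\|\Delta\|^2\le gN,\qquad\|\Xi\|^2\le gN/w.$$
The matrix $B=A-\lambda K=Z+\Delta+\Xi$ has norm $O(\sqrt{gN})\le\lambda/2$. So $\lambda I+B_{00}$ is invertible, and the Schur complement
$$B_{11}-B_{10}(\lambda I+B_{00})^{-1}B_{01}$$
has rank at most $2N$. The subtracted term has norm $O(gN/\lambda)=O(\sqrt{gN/w})$.

It follows that $V(Z+\Delta)V^\top$ is within $O(\sqrt{gN/w})$ of a matrix of rank at most $2N$. The same holds for its upper right corner. By (∗), that corner is a matrix $E$ with $\|F_1\|=O(\sqrt{gN})$. Lemma 4 now gives $gN/\sqrt w=\Omega(N)$, that is, $g=\Omega(\sqrt w)$.

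For large $w$, the gap between the two cases is therefore $\Omega(\sqrt w)=\Omega(s)$. Taking $s=\lfloor\kappa^{1/80}\rfloor$ proves Step 2. The reduction is polynomial in $d$ and $\log s$, so taking $s=2^{d^{a+1}}$ for an integer $a\ge1$ proves the last claim of the theorem.

#### Step 3: combining the ranges

We have $\rho(\kappa)\le\min\{\sqrt\kappa,\exp(\log^2\kappa/8)\}$. Above a sufficiently large constant $\kappa_0$, Step 2 gives hardness within $\kappa^{1/160}\ge\rho(\kappa)^{1/80}$. For $1<\kappa\le\kappa_0$, Step 1 gives a factor whose logarithm is $\Omega(\log^2\kappa)=\Omega(\log\rho(\kappa))$. ∎

### B.4 Proof of Thm. 4

**Construction.** Take an instance of Lemma 3. Let $H=\mathrm{diag}(I_N,2I_N,\dots,16I_N)$, and define $B$ by $B_{ab}=(a-b)^2Z_{ab}$. Then $B$ is symmetric and traceless, with operator norm $O(1)$. For a large integer constant $\mu$, choose a rational matrix $G$ such that
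$$2G^\top G=\mu I+B-H^2\succ0.$$
This takes polynomial time. Compute an $LDL^\top$ factorization, and write each pivot $x/y=xy/y^2$ as a sum of rational squares using the binary expansion of $xy$.

Let $f$ be the number of rows of $G$. The instance is
$$X=I,\qquad Y=\begin{pmatrix}N^3I_f&G\\-G^\top&H\end{pmatrix},\qquad k=f+8N.$$

For a rank-$8N$ projector $P$ on $\mathbb R^{16N}$ and $Q=I-P$, define
$$\Psi(P)\triangleq\|H-PHP\|^2+2\|GQ\|^2=O(N).$$
We have $\|H-PHP\|^2=\langle Q,H^2\rangle+\frac12\|[H,P]\|^2$ and $\langle Q,B\rangle=-\langle P,B\rangle$. Therefore
$$\Psi(P)=\frac12\sum_{a\ne b}(a-b)^2\|(P-Z)_{ab}\|^2+8\mu N-\frac12\langle Z,B\rangle.\tag{4}$$
We claim that $\min\Psi-o(1)\le\mathrm{OPT}\le\min\Psi$.

**Upper bound.** The matrix $(I_f\oplus P)Y(I_f\oplus P)$ is realizable and has loss $\Psi(P)$.

**Lower bound.** Let $A$ be optimal, so that $\|A-Y\|=O(\sqrt N)$, and partition it like $Y$. The blocks $A_{12}$ and $A_{21}$ have norm $O(\sqrt N)$, and so does the skew part $S=(A-A^\top)/2$.

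Choose $8N$ orthonormal vectors in $\ker A\cap\ker A^\top$. Stack them as columns, with upper block $V_1$ and lower block $V_2$. Then $\|N^3V_1+GV_2\|\le\|A-Y\|$, which gives $\|V_1\|=O(N^{-5/2})$. In particular, all singular values of $V_2$ are at least $1/2$.

Let $Q$ project onto the range of $V_2$, and put $P=I-Q$. The kernel equations give
$$A_{22}V_2=-A_{21}V_1,\qquad A_{22}^\top V_2=-A_{12}^\top V_1,\qquad S_{12}V_2=-S_{11}V_1.$$
Hence $A_{22}Q$, $QA_{22}$ and $S_{12}Q$ have norm $O(N^{-2})$. Consequently
$$L(A)\ge\|A_{22}-H\|^2+2\|S_{12}-G\|^2\ge\|H-PHP\|^2+2\|GQ\|^2-o(1).$$

**The gap.** Let $\tau=v/2+8\mu N-\langle Z,B\rangle/2$, which is positive and $O(N)$. By (4), the Yes case has $\mathrm{OPT}\le\tau$, and the No case has $\mathrm{OPT}\ge\tau+\gamma N/2-o(1)$. ∎

### B.5 Proofs of Cors. 1 and 2

**Cor. 1.** The hard instances above have diagonal $\Sigma$. For two layers we may replace $C$ by its symmetric part in $L(A)=\|Y\|^2+\mathrm{tr}(A\Sigma A^\top)-2\langle A,C\rangle$. Let $z=\mathrm{tr}\,\Sigma$ and $\pi_i=\sigma_i/z$. On the states $[d]\times\{\pm1\}$, define
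$$\mathbb P\big(x=(j,s),\ x'=(i,s')\big)=\tfrac14\big(\pi_i\pi_j+\varepsilon ss'C_{ij}/z\big),$$
where the rational $\varepsilon>0$ is small enough to make all entries positive. Both marginals give mass $\pi_i/2$ to $(i,\pm1)$. So this defines a stationary chain, which is reversible when $C$ is symmetric.

Let $V$ be the isometry $e_i\mapsto(e_{i,+}-e_{i,-})/\sqrt2$. Then $\mathrm{Cov}(e_{x'},e_x)=\varepsilon VCV^\top/(2z)$ and $\mathrm{Cov}(e_x)V=V\Sigma/(2z)$. The second identity implies $\mathrm{Cov}(e_x)\succeq V\Sigma V^\top/(2z)$.

Put $A_0=V^\top AV/\varepsilon$. After optimizing the bias, the loss is at least
$$\mathrm{tr}\,\mathrm{Cov}(e_{x'})+\frac{\varepsilon^2}{2z}\big(L(A_0)-\|Y\|^2\big),$$
with equality when $A=\varepsilon VA_0V^\top$. The maps $A\mapsto A_0$ and $A_0\mapsto\varepsilon VA_0V^\top$ preserve realizability at width $k$. The new optimum is thus a known increasing affine function of $\mathrm{OPT}$. ∎

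**Cor. 2.** The No case of Step 2 in §B.3 covers all real matrices of rank at most $k$. The weights $w_{ab}=(s^{2a}s^{-2b}+s^{-2a}s^{2b})/2$ form a matrix of rank two with 21 distinct columns. ∎

## C Proofs of the lemmas

### C.1 Proof of Lemma 1

Let $E=A-T$, which is symmetric. By the definition of $T$, the matrix $C-T\Sigma$ is skew. Hence $\langle Y-TX,EX\rangle=\langle C-T\Sigma,E\rangle=0$, and
$$L(A)-L(T)=\sum_{ij}\sigma_jE_{ij}^2=\sum_{ij}\frac{\sigma_i+\sigma_j}2E_{ij}^2.$$
Substituting $\hat E_{ij}^2=\sqrt{\sigma_i\sigma_j}\,E_{ij}^2$ gives (1). For the converse, let $D=\mathrm{diag}(s_i)$ and take $X=D^2$ and $Y=D^{-1}\hat TD$. ∎

### C.2 Proof of Lemma 2

Choose a prime $p\in[n,2n]$. Let $\mathcal P$ be the projective plane over $\mathbb F_p$, which has $q=p^2+p+1$ points. The group $\mathrm{EL}_3(\mathbb Z[t])$ acts on $[n]\times\mathcal P$ by substituting $t=i$ on the $i$-th copy of $\mathcal P$. Let $U_1,\dots,U_{12}$ be the permutation matrices of its generators. Let $U_{13}=I_n\otimes D$, where $D$ is a diagonal sign matrix of trace one. All thirteen matrices preserve each copy, so they commute with every $P_{\mathcal I}$.

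We determine the orbits of the group on pairs of points. On one copy it acts through $\mathrm{SL}_3(\mathbb F_p)$, which is 2-transitive. On two different copies it acts through all of $\mathrm{SL}_3(\mathbb F_p)^2$, because a polynomial can take any two values at two distinct points and elementary matrices generate $\mathrm{SL}_3(\mathbb F_p)$. It is therefore transitive on pairs with one point in each copy. Hence every matrix commuting with $U_1,\dots,U_{12}$ has the form
$$B=\mathrm{diag}(x)\otimes I_q+\Theta\otimes\xi\xi^\top,\qquad\xi=\mathbf1/\sqrt q.$$

Let $e=\max_j\|[P,U_j]\|$. Fact 3, applied to the conjugation action, gives such a $B$ with $\|P-B\|=O(e)$. Since $\|[\xi\xi^\top,D]\|^2=2-2/q^2\ge1$,
$$\|\Theta\|\le\|[B,U_{13}]\|\le e+2\|P-B\|=O(e).$$
Thus $\mathrm{diag}(x)\otimes I_q$ is within $O(e)$ of $P$. Rounding $x$ to $\{0,1\}^n$ gives a projector nearest to this matrix, so it at most doubles the distance to $P$. ∎

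### C.3 Proof of Lemma 3

**Construction.** Take an instance of Fact 1, where we may assume $u\le3n/2$ and $\beta$ rational. Replace the graph by two disjoint copies, doubling $n$ and $u$, so that some optimal cut is balanced. Apply Lemma 2 and put $N=nq$ and $U_0=I$. Let $\Lambda$ be the adjacency matrix tensored with $I_q$.

Fix a small rational constant $\eta>0$, and put $\delta=\eta^3$. The implied constants below do not depend on $\eta$. Define the symmetric $16\times16$ block matrix $R$ whose only nonzero blocks on or above the diagonal are
$$R_{12}=\eta\Lambda,\qquad R_{1,j+3}=I,\qquad R_{2,j+3}=U_j\qquad(0\le j\le13).$$
Then $\|R\|_{\rm op}=O(1)$. Set
$$Z=\delta R/2,\qquad v=\delta^2\eta^2(uq+\beta N/3),\qquad\gamma=\beta\delta^2\eta^2/3.$$
For small $\eta$, these satisfy the size conditions of the lemma.

For the reflection $S=2P-I$, we have $2\,\mathrm{off}(P-Z)=\mathrm{off}(S)-\delta R$. Given a block-diagonal reflection $\bar S=\mathrm{diag}(S_1,\dots,S_{16})$, write $B_\pm=(B\pm\bar SB\bar S)/2$. This is an orthogonal decomposition of $B$, and it acts on each block separately.

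**Yes case.** Let $x\in\{\pm1\}^n$ be a balanced cut with at most $u$ uncut edges. Take $S_1=S_2=\mathrm{diag}(x)\otimes I_q$, and $S_a=-S_1$ for $a\ge3$. Since $S_1$ commutes with every $U_j$, the matrix $R_+$ is supported on the blocks $(1,2)$ and $(2,1)$. There it records the uncut edges, so $\|R_+\|^2\le4\eta^2uq$.

The matrix $K=R_-\bar S/2$ is skew and satisfies $[K,\bar S]=R_-$. Hence $S=e^{\delta K}\bar Se^{-\delta K}$ is a reflection of trace zero. It equals $\bar S+\delta R_-$ up to $O(\delta^2)$ in operator norm. So $\mathrm{off}(S)-\delta R$ equals $-\delta R_+$ up to $O(\delta^2\sqrt N)$ in Frobenius norm.

The projector $P=(I+S)/2$ has rank $8N$, and its weighted error is at most $\delta^2\eta^2uq+O(\delta^3N)$. This is at most $v$ for small $\eta$.

**No case.** Let $S$ be any reflection. We may assume $\|\mathrm{off}(S)\|=O(\delta\sqrt N)$, since otherwise the required bound is immediate.

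We first pass to a block-diagonal reflection. Round the eigenvalues of the diagonal blocks of $S$ to obtain $\bar S$. It is a nearest reflection to $S-\mathrm{off}(S)$, so $\|S-\bar S\|\le2\|\mathrm{off}(S)\|$. Direct multiplication gives
$$(S-\bar S)_+=-\tfrac12\bar S(S-\bar S)^2.$$
Since $R_+$ has zero diagonal blocks,
$$|\langle\mathrm{off}(S),R_+\rangle|=|\langle(S-\bar S)_+,R_+\rangle|\le\tfrac12\|R\|_{\rm op}\|S-\bar S\|^2=O(\delta^2N).$$
Keeping only the $+$ component therefore yields
$$\|\mathrm{off}(S)-\delta R\|^2\ge\delta^2\|R_+\|^2-O(\delta^3N).\tag{5}$$

Next we show that
$$\|R_+\|^2\ge4\eta^2(uq+\beta N)-O(\eta^3N).\tag{6}$$
We may assume $\|R_+\|=O(\eta\sqrt N)$. The blocks $(1,j+3)$ and $(2,j+3)$ then show that $S_1+S_{j+3}$ and $S_2U_j+U_jS_{j+3}$ have norm $O(\eta\sqrt N)$. Hence so does $S_2U_j-U_jS_1$. The case $j=0$ gives this bound for $S_2-S_1$, and the other cases then give it for $[S_1,U_j]$.

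By Lemma 2, both $S_1$ and $S_2$ are within $O(\eta\sqrt N)$ of $\mathrm{diag}(x)\otimes I_q$ for some $x\in\{\pm1\}^n$. This cut leaves at least $u+\beta n$ edges uncut, so
$$\|(R_+)_{12}\|=\frac\eta2\|\Lambda+S_1\Lambda S_2\|\ge\eta\sqrt{2(uq+\beta N)}-O(\eta^2\sqrt N).$$
Squaring and adding the block $(2,1)$ proves (6).

Together, (5) and (6) give
$$\|\mathrm{off}(P-Z)\|^2\ge\delta^2\eta^2\big(uq+\beta N-O(\eta N)\big)\ge v+\gamma N$$
for small $\eta$. ∎

### C.4 Proof of Lemma 4

**Construction.** Take a formula from Fact 2. Call its variables and clauses *objects*, and let $n$ be their total number, so that there are $5n/8$ clauses. A variable has two *labels*, its truth values. A clause has seven labels, its satisfying local assignments. Let $\mathcal L$ be the set of all labels. Apply Lemma 2 with index set $\mathcal L$, and put $N=nq$ and $h=|\mathcal L|q$.

Define the following 0/1 matrices, each tensored with $I_q$:

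- $\Pi$ sends a label to its object.
- $F^\circ$ sends each object to one fixed label of that object.
- For $i=1,2,3$, the matrix $\Phi_i$ sends a clause label to the label it induces on the clause's $i$-th variable. It sends variable labels to zero.

Their row and column sums are bounded, so their operator norms are $O(1)$. Let $R_0,\dots,R_{16}$ be the list $I,U_1,\dots,U_{13},\Phi_1,\Phi_2,\Phi_3$, and set
$$J_1=\begin{pmatrix}I\\0\end{pmatrix},\qquad J_2=\begin{pmatrix}0\\I\end{pmatrix},\qquad J_{j+3}=\begin{pmatrix}I\\R_j\end{pmatrix}\quad(0\le j\le16).$$

**Yes case.** A satisfying assignment selects one label per object. This defines a section $F$ with orthonormal columns whose range is invariant under every $R_j$. Take all $F_a=F$. The columns of $E$ then lie in $\mathrm{range}(F)\oplus\mathrm{range}(F)$, which has dimension $2N$.

**No case.** Let $e=\|E-E'\|$, and suppose that $e\|F_1\|\le\alpha N$ for some $\alpha\le1$. Since $\Pi F_1=I$, we have $\|F_1\|=\Omega(\sqrt N)$, and so $e=O(\alpha\sqrt N)$. We will find an assignment that violates only $O(\alpha n)$ clauses. By Fact 2, this forces $\alpha=\Omega(1)$.

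*A nearly invariant subspace.* Let $P_a$ be the rank-$N$ projector onto the range of $F_a$. Let $K$ be a rank-$2N$ projector with $KE'=E'$. Since $P_a=F_a\Pi P_a$,
$$\|(I-K)J_aP_a\|\le\|(I-K)J_aF_a\|\,\|\Pi\|_{\rm op}=O(e).$$
The cases $a=1,2$ and (2) give $\|K-(P_1\oplus P_2)\|=O(e)$. The other cases then give
$$\|(I-P_1)P_{j+3}\|=O(e),\qquad\|(I-P_2)R_jP_{j+3}\|=O(e).$$
By (2), the first bound says that $\|P_{j+3}-P_1\|=O(e)$. The second, with $j=0$, then says that $\|P_2-P_1\|=O(e)$. Hence
$$\|(I-P_1)R_jP_1\|=O(e)\qquad\text{for all }j.\tag{7}$$
For an orthogonal matrix $U$, (2) gives $\|[P_1,U]\|=\sqrt2\,\|(I-P_1)UP_1\|$. So Lemma 2 provides a set $\mathcal I\subseteq\mathcal L$ with $\|P_1-P_{\mathcal I}\|=O(e)$.

*Most objects have exactly one label in $\mathcal I$.* Suppose that $n_0$ objects have none, and let $D$ project onto their coordinates in $\mathbb R^N$. Then $D\Pi P_{\mathcal I}=0$, and
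$$n_0q=\mathrm{tr}(D\Pi F_1)=\mathrm{tr}\big(D\Pi(P_1-P_{\mathcal I})F_1\big)=O(e\|F_1\|)=O(\alpha N).$$
By (2), we also have $|\mathcal I|\le n+O(e^2/q)$. The number of objects with two or more labels in $\mathcal I$ is therefore at most $|\mathcal I|-n+n_0=O(\alpha n)$.

*Most clause labels are consistent.* By (7), $\|(I-P_{\mathcal I})\Phi_iP_{\mathcal I}\|^2=O(e^2)$. The left side equals $q$ times the number of clause labels in $\mathcal I$ whose $i$-th induced label is outside $\mathcal I$. So there are $O(\alpha^2n)$ such labels.

*The assignment.* Give each variable that has exactly one label in $\mathcal I$ the corresponding value, and set the others arbitrarily. A clause is satisfied whenever it has a label in $\mathcal I$, the three induced labels are in $\mathcal I$, and each of its variables has exactly one label in $\mathcal I$. Every variable occurs in five clauses, so these conditions fail for only $O(\alpha n)$ clauses. ∎
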